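# Distribution-Free Implementation in Congestion Games with Heterogeneous Valuations: A Deadline Auction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators of congested infrastructure rarely know how users value their destinations or how they trade those values against delay. We ask when a fixed pricing rule at each resource can make selfish behavior socially optimal without this knowledge. The setting is the nonatomic congestion game of Su, Mehr, and Sastry, with nonseparable utilities that are Lipschitz in latency and with payments that enter payoffs linearly. We describe a resource by the set of latency distributions it can deliver. We prove that it admits a deterministic, nondiscriminatory rule whose equilibria always exist and are all optimal if and only if this set is convex. Our rules can be combined in any network. A congestible resource that gives all users the same latency fails the condition. A resource that can grant priority satisfies it when its total delay is convex and differentiable in the load. For this case we construct an explicit auction with three numbers per bid. Its equilibria respect hard capacities and attain at least the optimal welfare of the common-latency model, which is NP-hard to compute. In repeated play, its average welfare loss is at most the agents' aggregate average regret.

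## I. Introduction

### A. Pricing Congestion without Knowing the Users

Su, Mehr, and Sastry [1] introduced a nonatomic congestion game in which each agent chooses an outcome, such as a destination, together with resources that lead to it. Her utility depends on her own valuation of the outcome and on the latency she experiences. When these two terms are separable, marginal-cost tolls and capacity fees support a social optimum. In general, the welfare problem need not be convex, and hard capacities can destroy equilibrium existence. Their paper closes by asking for dynamic mechanisms that lead agents to an optimum when the valuation distributions are unknown.

The difficulty is visible on one link. Suppose that patient agents fill the link, while others, who would pay a great deal for a fast trip, stay home. No single agent can obtain a fast trip by changing her action. A fixed toll rule therefore cannot distinguish the second group from people who do not wish to travel.

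The obstacle is that all users of the link receive the same latency. We make the service discipline part of the model and determine which disciplines remove the obstacle.

### B. Theoretical Contributions

We call the set of latency distributions that a resource can deliver its *technology*. A *rule* collects messages from the agents who apply to that resource and deterministically returns latencies and payments. It knows nothing about valuations, utilities, or the rest of the network. Throughout, utilities are Lipschitz in latency and payoffs are linear in money.

Our first result (Theorem 2) is a characterization. If every technology is convex, there are rules under which an equilibrium exists and every equilibrium maximizes welfare. These rules offer all agents the same opportunities. If a technology is not convex, every rule that offers equal opportunities fails on some instance with a single resource. The common-latency technology of [1] is convex only when its latency is constant.

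Our second result (Theorem 3) is an explicit rule for resources that can grant priority and have standard latency functions. Each applicant states an admission bid, a deadline, and a penalty per unit of lateness. The resource serves applicants in order of penalty, but never faster than they ask. Every equilibrium of this *deadline auction* is optimal over all outcome choices, routes, and schedules. Utilities need not be concave, convex, or separable.

Our third result (Theorem 1 and Corollary 2) concerns dynamics. Along any sequence of play, the average welfare loss under our rules is bounded by the agents' aggregate average regret. No-regret learning therefore approaches the global optimum on average, with a feasible allocation on every day.

### C. A Motivating Application

In advanced air mobility, the application emphasized in [1], a vertiport must already decide which vehicles to admit and how to sequence them. A medical flight with a firm deadline and a cargo flight with a mild cost of delay may use the same pad. Our results show that, within the priority model, each vertiport can make these decisions from the bids it receives. It needs neither a demand forecast nor communication with other vertiports.

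The paper thus establishes three things.

1. Convexity of the technology is necessary and sufficient for distribution-free implementation by nondiscriminatory rules.
2. Under priority service, an explicit auction implements the optimum, including under hard capacities.
3. The guarantee extends to learning agents. For explicitly given routing instances, the priority optimum can also be approximated efficiently, while the same task is NP-hard under common latency.

Section II discusses earlier work. Sections III and IV give the model and examples. Section V proves the characterization, Section VI analyzes the auction, and Section VII treats learning and computation. Section VIII concludes.

*Notation:* We write $x^+=\max\{x,0\}$, and $|I|$ for the length of an interval. For a finite measure $\nu$ on $\mathbb R$, we write $|\nu|$ for its mass, $G_\nu(z)=\nu((-\infty,z])$, and $\langle p,\nu\rangle=\int p\,d\nu$. Measures carry the weak topology and continuous functions the uniform norm.

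## II. Related Work

### A. Tolls for Heterogeneous Users

Sandholm [2] gives price schemes that lead to efficient behavior without knowledge of types, when private payoffs are additively separable from the common congestion cost. Fleischer et al. [3] and Brown and Marden [4] allow different sensitivities to money, known and unknown respectively, but their objective is total latency. When delay is weighted by each user's value of time, the objective is already nonconvex [5]. We treat this welfare objective for the general utilities of [1].

### B. Priority Pricing

Bidding for queue position goes back to Kleinrock [6], and externality charges for priority to Dolan [7]. The closest queueing results concern a single server. Hassin [8] shows that priority bidding can induce the optimal arrival rate. Afèche and Mendelson [9] study priority auctions in which delay costs depend on valuations. Van Mieghem [10] designs prices for convex delay costs. MacKie-Mason and Varian [11] proposed running auctions at the congested points of a network.

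Our priority technology is the continuum form of the achievable region of Coffman and Mitrani [12], which Shenker [13] used to study service disciplines without payments. Farzad et al. [14] study routing with priorities. Recently, Li et al. [15] showed that, for linear latencies, priority fees computed from the optimal flow induce that flow. Our auction does not need the optimal flow and allows arbitrary networks and nonlinear preferences. Its deadlines matter: a strict priority order can be suboptimal (Example 1).

### C. Implementation in Large Markets

The link between Nash and competitive outcomes is classical [16], [17], as is the competitive treatment of congestible clubs [18]. Our necessity proof uses the device of Hurwicz [16] and Maskin [19] of changing preferences while preserving an equilibrium.

Our regret bound is a smoothness argument in the sense of Syrgkanis and Tardos [20]. The closest result of this kind is due to Feldman et al. [21], who prove asymptotic efficiency of simultaneous uniform-price auctions in large markets. There the goods are fixed. Here the latencies that a resource can sell depend on what else it sells. Our contribution is to identify when they can be priced and to construct the rules that do so.

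## III. Model

### A. Congestion Games with Service Technologies

*1) Elements, Strategies, and Valuations:* We start from the primitives of [1]. There is a finite set $E$ of elements. Element $e$ has a capacity $c_e>0$ and a continuous, nonnegative, nondecreasing latency function $\ell_e$.

There are finitely many groups. Group $i$ has finite sets $D_i$ of outcomes and $\mathcal P_i$ of strategies. A strategy $P$ is a possibly empty subset of $E$ and yields an outcome $j(P)$. Valuations $v\in[0,\bar V]^{D_i}$ are distributed according to a finite Borel measure, which may have atoms. The utility $U_i(v_j,y)$ is continuous, strictly increasing in $v_j$, and strictly decreasing in the latency $y$.

We call $(i,v)$ a *type* and write $\mu$ for the distribution of types. Its total mass $r$ is fixed and known, and we may assume $c_e\le r$. As in [1], each group has an *always-feasible* strategy, whose elements have room for all groups that can use them.

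In [1], every user of an element with load $f_e$ experiences latency $\ell_e(f_e)$. We write $SW^*$ for the optimal welfare of that model.

*2) Agents:* The set of agents is $\Omega=[0,r]\times[0,1]$, with Lebesgue measure $m$. An agent's type is a measurable function of her first coordinate, with distribution $\mu$. Her second coordinate is her *label*. Labels let agents of one type split among actions according to any stochastic kernel [22, Lemma 3.22].

Labels also break ties. Suppose that a set of agents of mass $x$ is ordered by a numerical bid and then by label. The *rank* of a bid and label is the mass of members who come strictly before it. No label has positive mass, so the members' ranks are distributed as Lebesgue measure on $[0,x]$. An initial segment of mass $s$ therefore coincides a.e. with the set of members of rank less than $s$.

*3) Technologies:* The *histogram* of an element is the distribution of latencies among its users. Its mass is the load.

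**Definition 1.** A *technology* consists of an interval $I=[\underline y,\bar y]\subset\mathbb R_+$ and a closed set $K$ of measures on $I$, each of mass at most $r$, such that:

1. if $\nu\in K$ and $\nu'$ is a measure on $I$ with $G_{\nu'}\le G_\nu$, then $\nu'\in K$;
2. for every $z>\underline y$, some $\nu\in K$ has $G_\nu(z)>0$.

The first condition says that users can be delayed or removed. The second makes $\underline y$ the infimum of the attainable latencies. The set $K$ is compact. For a continuous function $p$ on $I$, let
$$
\sigma(p):=\max_{\nu\in K}\langle p,\nu\rangle .
$$
This is the largest revenue available when latency $y$ sells for $p(y)$. Each element $e$ has a technology $(I_e,K_e)$, with revenue function $\sigma_e$.

*4) Allocations:* An *option* for an agent $\omega$ of type $(i,v)$ is a pair $o=(P,y)$ with $P\in\mathcal P_i$ and $y\in\prod_{e\in P}I_e$. Its value is
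$$
u_\omega(o):=U_i\Big(v_{j(P)},\sum_{e\in P}y_e\Big).
$$
There is also a null option $\bot$, which represents a failed trip. It uses no element, and its value $\underline u$ is a constant below all other values.

An *allocation* is a measurable assignment of options to agents. It is *feasible* if its histogram at each $e$ lies in $K_e$. Its *welfare* is the integral of the assigned values. We write $W^*$ for the supremum of welfare over feasible allocations.

**Assumption 1.** There is $\Theta>0$ such that each $U_i$ is $\Theta$-Lipschitz in latency and all values lie in $[\underline u,\underline u+\Theta]$.

This assumption is in force throughout. Only a bounded range of latencies matters, so it covers all continuously differentiable utilities. The rules do not know $\Theta$.

### B. Rules and Nash Equilibria

Each element has a set of messages. An *action* is either $\bot$ or a strategy together with a message for each of its elements. The *profile at $e$* consists of the set of applicants to $e$ and their messages.

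We consider measurable profiles whose numerical bids are essentially bounded. The bound may depend on the profile and does not restrict any single agent.

**Definition 2.** A *rule* for a technology assigns to each profile, regarded up to null sets, a response to every possible agent and message. A response is either rejection without payment, or a latency in $I$ and a real payment. The responses to the messages actually sent must be measurable and have a histogram in $K$.

The rule is *nondiscriminatory* if, against each profile, all agents can obtain the same set of latency–payment pairs.

An agent who is served at every element of her strategy receives the resulting option. An agent who is rejected somewhere receives $\bot$, but still pays wherever she was served. Her *payoff* is her value minus her payments. The resulting allocation is always feasible. Payments are transfers and do not enter welfare.

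**Definition 3.** An action profile is a *Nash equilibrium* if almost every agent maximizes her payoff against it.

### C. Problem Formulation

**Definition 4.** Rules *implement the optimum* in an instance if a Nash equilibrium exists and every Nash equilibrium has welfare $W^*$.

We seek rules that depend only on the technology of their own element and implement the optimum in every instance.

## IV. Applications

We describe three technologies, omitting the index $e$.

### A. Common Latency

The model of [1] corresponds to
$$
K^{\rm com}:=\{\nu:\ |\nu|\le c,\ \ \nu([0,\ell(|\nu|)))=0\},
$$
with $\underline y=\ell(0)$ and any $\bar y\ge\ell(c)$. Whenever each $K_e$ contains $K_e^{\rm com}$, we have $W^*\ge SW^*$.

Unless $\ell$ is constant on $[0,c]$, this set is not convex. To see this, choose $x>0$ with $\ell(x)<\ell(c)$. Mix the histograms of loads $x$ and $c$, with a small positive weight on the first. The mixture has load close to $c$, yet some of its users have latency $\ell(x)$.

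### B. Divisible Resources

Suppose that a fraction $\alpha$ of the element can carry mass $\alpha x$ at latency $\ell(x)$, as when it is divided into lanes. Let $x(y):=\max\{x\le c:\ell(x)\le y\}$. The technology is
$$
K^{\rm div}:=\Big\{\nu:\ \int \frac{d\nu(y)}{x(y)}\le1\Big\}.
$$
It is convex and contains $K^{\rm com}$. It is closed because $1/x(\cdot)$ is lower semicontinuous.

### C. Priority Service

Suppose that $\ell$ is *standard*, meaning that $C(x):=x\ell(x)$ is convex and differentiable. The marginal cost $\hat\ell:=C'$ is then continuous and nondecreasing. Let $I=[\hat\ell(0),\hat\ell(c)]$.

Under priority service, the only scheduling restriction is that no set of users does better on average than it would alone:
$$
K^{\rm pri}:=\Big\{\nu:\ |\nu|\le c,\ \ \int y\,d\nu'(y)\ge C(|\nu'|)\ \text{ for all }0\le\nu'\le\nu\Big\}.
$$
These are the inequalities that describe the achievable mean delays of an $M/M/1$ queue with preemption [12]. For other resources they are a modeling assumption. Since $\ell$ is nondecreasing, $K^{\rm com}\subseteq K^{\rm pri}$.

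Define
$$
\Gamma(z):=\max_{0\le x\le c}\{zx-C(x)\}=\int_0^c(z-\hat\ell(s))^+ds .
$$
Its right derivative is the length of $\{s\in[0,c]:\hat\ell(s)\le z\}$. This length is strictly increasing on $I$ because $\hat\ell$ is continuous. Thus $\Gamma$ is strictly convex and strictly increasing on $I$, with $\Gamma(\underline y)=0$.

**Lemma 1.** A measure $\nu$ on $I$ belongs to $K^{\rm pri}$ if and only if $|\nu|\le c$ and
$$
\int(z-y)^+d\nu(y)\le\Gamma(z)\qquad\text{for all }z\in I. \tag{1}
$$
In particular, $K^{\rm pri}$ is a convex technology.

*Proof.* If $\nu\in K^{\rm pri}$, apply the defining inequality to the restriction of $\nu$ to $\{y<z\}$. This gives (1). Conversely, let $\nu'\le\nu$ have mass $x$, and take $z=\hat\ell(x)$. Then (1) gives $zx-\int y\,d\nu'\le\Gamma(z)=zx-C(x)$.

The constraints (1) are linear and continuous in $\nu$. Their left side equals $\int_{\underline y}^zG_\nu$, which gives the first condition of Definition 1. The second follows from $K^{\rm com}\subseteq K^{\rm pri}$. ∎

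**Example 1.** Take one element with $\ell(x)=x$ and $r=c=1$. Two groups of mass $1/2$ use it. Their valuations are zero and their utilities are $v-y-(y-w_i)^+$, with $w_1=1/2$ and $w_2=3/2$.

Common latency gives welfare $-5/4$. A strict priority order gives latency $2s$ to rank $s$, and its best welfare is $-9/8$. Giving group $i$ latency $w_i$ satisfies (1), since $\Gamma(z)=z^2/4$. This yields the optimal welfare $-1$.

## V. Characterization of Distribution-Free Implementation

We first isolate local properties of a rule that guarantee optimality in every network. We then determine when a rule with these properties exists.

### A. Clearing Rules

**Definition 5.** A rule is *clearing* if it posts a continuous price curve $p:I\to\mathbb R_+$ for each profile, and has messages $\mathrm{req}(\theta,w)$, for $\theta>0$ and $w\in I$, with the following properties.

- **(C1)** An agent served with latency $y$ pays $p(y)$. The histogram $\nu$ of served agents satisfies $\langle p,\nu\rangle=\sigma(p)$.
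- **(C2)** If the sender of $\mathrm{req}(\theta,w)$ is rejected, then $p(w)\ge\theta$. Otherwise she receives a latency $y\ge w$ with $\theta(y-w)+p(y)\le p(w)$. If $\theta$ is large enough for the given profile, she receives $y=w$.
- **(C3)** For each $\theta$ there is a compact convex set $\mathcal Q(\theta)$ of continuous nonincreasing functions $I\to[0,\theta(1+|I|)]$. It contains $p$ whenever all applicants send requests with this $\theta$.
- **(C4)** Let $q\in\mathcal Q(\theta)$. Suppose that some agents are assigned latencies whose histogram $\nu\in K$ satisfies $\langle q,\nu\rangle=\sigma(q)$. Then there is a profile with exactly these applicants at which $q$ is posted and almost every applicant receives her assigned latency.

By (C1) and (C2), the pairs available to any agent form the graph of $p$. Clearing rules are therefore nondiscriminatory.

For an option $o=(P,y)$, write $p(o):=\sum_{e\in P}p_e(y_e)$, and set $p(\bot):=0$. To *request* $o$ is to choose $P$ and send $\mathrm{req}(\Theta,y_e)$ to each $e\in P$. To request $\bot$ is to choose $\bot$.

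**Lemma 2.** Under clearing rules, an agent who requests $o$ obtains a payoff of at least $u_\omega(o)-p(o)$.

*Proof.* The claim is immediate for $\bot$. Suppose that she is served everywhere, with latencies $y'_e$. Her value is at least $u_\omega(o)-\Theta\sum_e(y'_e-y_e)$, and (C2) gives the claim.

Suppose instead that she is rejected at $e_0$. Her value is
$$
\underline u\ge u_\omega(o)-\Theta\ge u_\omega(o)-p_{e_0}(y_{e_0}).
$$
She pays nothing at $e_0$ and at most $p_e(y_e)$ at each other element. ∎

Consider arbitrary action profiles on days $t=1,\dots,T$, with prices $p^t$, payoffs $g^t(\omega)$, and welfare $W^t$. Define
$$
R(\omega):=\max_o\frac1T\sum_{t=1}^T\big[u_\omega(o)-p^t(o)-g^t(\omega)\big].
$$
By Lemma 2, $R(\omega)$ is at most the agent's usual average regret against her best fixed action.

**Theorem 1.** Suppose that every element uses a clearing rule. Then every sequence of action profiles satisfies
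$$
\frac1T\sum_{t=1}^TW^t\ \ge\ W^*-\int_\Omega R\,dm . \tag{2}
$$
Moreover, the rules implement the optimum.

*Proof.* *Regret bound.* By (C1), total payoff is welfare minus maximal revenue:
$$
\int g^t\,dm=W^t-\sum_e\sigma_e(p_e^t). \tag{3}
$$
Take any feasible allocation, with welfare $W$ and histograms $\nu_e\in K_e$. Substitute its options into the definition of $R$ and integrate. This gives
$$
\int R\,dm\ \ge\ W-\frac1T\sum_tW^t+\frac1T\sum_t\sum_e\big[\sigma_e(p_e^t)-\langle p_e^t,\nu_e\rangle\big].
$$
Each bracket is nonnegative, which proves (2). At a Nash equilibrium, with $T=1$, we have $R\le0$ a.e. Its welfare is therefore $W^*$.

*Existence.* The pairs consisting of a type and one of its options form a finite disjoint union of compact boxes. Let $\Pi$ be the compact convex set of measures on this space whose type marginal is $\mu$. Using labels, every $\pi\in\Pi$ is induced by an allocation. Welfare and histograms depend continuously on $\pi$, and each $K_e$ is closed. Hence an optimal allocation exists. Denote its distribution by $\pi^*$ and its histograms by $\nu_e^*$.

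For $\pi\in\Pi$ and $p\in\mathcal Q:=\prod_e\mathcal Q_e(\Theta)$, define
$$
\mathcal L(\pi,p):=\int[u(o)-p(o)]\,d\pi+\sum_e\sigma_e(p_e).
$$
Fix any $\pi$, feasible or not, and let agents request options distributed according to $\pi$. By (C3), the posted prices $p$ lie in $\mathcal Q$. By Lemma 2 and (3), the resulting feasible allocation has welfare at least $\mathcal L(\pi,p)$. Therefore
$$
W^*\ge\max_{\pi\in\Pi}\min_{p\in\mathcal Q}\mathcal L(\pi,p).
$$

A continuous concave–convex function on a product of compact convex sets has a saddle point [23]. This applies to $\mathcal L$. Thus some $p^*\in\mathcal Q$ satisfies
$$
W^*\ \ge\ \max_\pi\mathcal L(\pi,p^*)\ \ge\ \mathcal L(\pi^*,p^*)
=W^*+\sum_e\big[\sigma_e(p_e^*)-\langle p_e^*,\nu_e^*\rangle\big]\ \ge\ W^*.
$$
All these inequalities are equalities. In particular, $\langle p_e^*,\nu_e^*\rangle=\sigma_e(p_e^*)$ for every $e$. Also, almost every agent's option maximizes $u_\omega(o)-p^*(o)$, since otherwise a measurable selection of maximizers would increase $\mathcal L(\cdot,p^*)$.

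By (C4), there are messages that produce the optimal allocation and the prices $p^*$. A deviating agent either buys some option at these prices, or is rejected and earns at most $\underline u=u_\omega(\bot)-p^*(\bot)$. No deviation is profitable. ∎

### B. Convexity Is Necessary and Sufficient

**Proposition 1.** Every convex technology has a clearing rule.

*Proof.* See the Appendix. ∎

**Theorem 2.**

1. One can attach a nondiscriminatory rule to each convex technology so that these rules implement the optimum in every instance whose technologies are convex.
2. If a technology is not convex, then every nondiscriminatory rule for it fails to implement the optimum in some instance with one element.

*Proof.* The first part follows from Proposition 1 and Theorem 1. For the second, we construct one population and then a second population that shares its equilibrium, but for which that equilibrium is not optimal.

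*Setup.* Let $\bar\nu\notin K$ be a convex combination of $\nu_1,\nu_2\in K$. Put $H:=\bar y+1$ and
$$
\gamma:=\min_{\nu\in K}\int_{\underline y}^H\big(G_{\bar\nu}(z)-G_\nu(z)\big)^+dz .
$$
The minimum exists by compactness. If it were zero, right-continuity would give $G_{\bar\nu}\le G_\nu$ for some $\nu\in K$, and hence $\bar\nu\in K$. Thus $\gamma>0$. Fix $0<\epsilon<\min\{1,\gamma/(rH)\}$.

Both instances have two outcomes: service, and an outside option with an empty strategy. We record the outside option as the fictitious latency $H$. It is free and better than $\bot$, so rejection plays no role at equilibrium.

*First population.* Each agent has a deadline $w$. Deadlines are distributed as $\bar\nu$ on $I$, with the remaining mass at $H$. Up to her own additive constant, an agent values $y\in I\cup\{H\}$ at
$$
-(y-w)^+-\epsilon y .
$$
To obtain these values in our model, take $U(v,y)=v-(y-v+H)^+-\epsilon y$ and service valuation $v_1=w+H$. Choose the outside valuation $v_0\in[0,v_1]$ so that $U(v_0,0)=U(v_1,H)$. This is possible because $U(0,0)\le U(v_1,H)\le U(v_1,0)$.

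If this instance has no equilibrium, we are done. Otherwise fix one, with histogram $\nu\in K$. Let $\mathcal A$ consist of $(H,0)$ and the latency–payment pairs available against it. This set is the same for all agents. For $w\ge0$, define
$$
\phi(w):=\inf_{(y,\kappa)\in\mathcal A}\big[(y-w)^++\epsilon y+\kappa\big],\qquad q(w):=\phi(w)-\phi(H).
$$
The infimum is attained at almost every agent's deadline, so $\phi$ is finite. It satisfies $\phi(w)\le\phi(w')+(w'-w)^+$. Hence $q$ is nonincreasing and $1$-Lipschitz.

Every $(y,\kappa)\in\mathcal A$ satisfies $\phi(y)\le\epsilon y+\kappa$. For almost every agent, her deadline $w$ and her chosen pair also satisfy
$$
(y-w)^++\epsilon y+\kappa=\phi(w)\le\phi(y)+(y-w)^+ .
$$
For chosen pairs, it follows that
$$
\phi(y)=\epsilon y+\kappa,\qquad q(w)=q(y)+(y-w)^+ . \tag{4}
$$

*Second population.* Now let every agent value $y\in I\cup\{H\}$ at $q(y)-\epsilon y$, up to a constant that we omit. These values arise from $U(v,y)=v+q(y)-\epsilon y$ with $v_0=0$ and $v_1=q(0)+\epsilon H$.

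Every pair in $\mathcal A$ yields a payoff of at most $-\phi(H)$. By (4), the previously chosen pairs attain this bound. The same profile is therefore an equilibrium.

Its total lateness, measured against the first population's deadlines, is
$$
\int(y-w)^+dm=\int_{\underline y}^Hm\{w\le z<y\}\,dz\ \ge\ \int_{\underline y}^H(G_{\bar\nu}-G_\nu)^+dz\ \ge\ \gamma .
$$
By (4) and $q(H)=0$, its welfare is at most $\langle q,\bar\nu\rangle-\gamma$.

On the other hand, $\langle q,\nu_k\rangle\ge\langle q,\bar\nu\rangle$ for some $k\in\{1,2\}$. Serve agents according to $\nu_k$ and send the rest to the outside option. This gives welfare at least $\langle q,\bar\nu\rangle-\epsilon rH$, which is strictly larger. ∎

For common latency, the failure is not limited to exact optimality or to nondiscriminatory rules. In the next statement, welfare is measured relative to the outside option.

**Proposition 2.** Take one element with $\ell(x)=x$ and $r=c=1$. Consider any rule that never offers an agent a latency below the mass it serves. For every $\alpha>0$, some instance has either no equilibrium or an equilibrium with welfare less than $\alpha SW^*$.

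*Proof.* First let every agent value service at $2-y$ more than the outside option, so that $SW^*=1$. We may assume that there is an equilibrium with load $f>0$.

Change this value to $2-y+A(f-y)^+$, where $A>0$. Both populations arise from $U(v,y)=v-y+A(f-y)^+$, $v_0=0$, and $v_1=2+Af$, the first with $A=0$. No available latency is below $f$, so the profile remains an equilibrium and its welfare is at most $2$. Serving mass $f/2$ gives welfare at least $Af^2/4$, which is unbounded in $A$. ∎

## VI. Inducing Social Optima under Priority Service

The rule of Proposition 1 is an existence construction in which messages contain whole price curves. For priority service, three numbers suffice and the rule is explicit. Throughout this section, latency functions are standard.

### A. The Deadline Auction

A message is a triple $(a,\theta,w)\in\mathbb R_+^2\times I$, consisting of an admission bid, a penalty, and a deadline.

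*1) Admission:* If the mass of applicants is less than $c$, set $\delta:=0$. Otherwise set
$$
\delta:=\max\{a':\ m\{a\ge a'\}\ge c\}.
$$
Order the applicants by decreasing $a$. Admit an agent if $a\ge\delta$ and her rank is at most $c$.

Every agent with $a>\delta$ is admitted. The admitted mass $x$ is the smaller of $c$ and the mass of applicants, so $\delta(c-x)=0$.

*2) Scheduling:* Order the admitted agents by decreasing $\theta$, and let $s(\omega)$ denote rank in this order. For $s\in[0,x]$ and $z\in I$, define
$$
F(s,z):=\int_{\{s(\omega)<s\}}(z-w(\omega))^+dm-\Gamma(z).
$$
Let $\zeta(s)$ be the largest maximizer of $F(s,\cdot)$ on $I$. An agent with rank $s$ and deadline $w$ receives latency
$$
y:=\max\{w,\zeta(s)\}.
$$

*3) Payment:* Let $X(\tau)$ be the admitted mass with penalty greater than $\tau$. The posted price is
$$
p(y):=\delta+\int_0^\infty\big(\zeta(X(\tau))-y\big)^+d\tau . \tag{5}
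$$

One can read $\zeta(s)$ as the best latency still available after the first $s$ units have been scheduled. If everyone states the earliest deadline $\underline y$, then $\zeta(s)=\hat\ell(s)$, and the schedule is a strict priority order. An agent who states a later deadline leaves faster service for those behind her.

### B. Feasibility of the Schedule

The next lemma shows that the schedule satisfies (1), with equality at every level that enters the price. Integrals are over admitted agents.

**Lemma 3.** For every profile:

1. $\zeta$ is nondecreasing and $\zeta(0)=\underline y$;
2. $\int(y-w)\,dm=\max_{z\in I}F(x,z)$;
3. $\int(z-y)^+dm\le\Gamma(z)$ for all $z\in I$, with equality if $z=\zeta(s)$ for some $s\in[0,x]$.

*Proof.* For $s<s'$, the difference $F(s',z)-F(s,z)$ is nondecreasing in $z$. Hence the largest maximizer is nondecreasing in $s$. Also, $F(0,\cdot)=-\Gamma$ is maximized only at $\underline y$. This proves the first claim.

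Let $\rho(s):=\max_zF(s,z)$. For $s<s'$, let $S:=\{s\le s(\omega)<s'\}$. Evaluating $F$ at $\zeta(s)$ and at $\zeta(s')$ gives
$$
\int_S(\zeta(s)-w)^+dm\ \le\ \rho(s')-\rho(s)\ \le\ \int_S(\zeta(s')-w)^+dm .
$$
Since $y-w=(\zeta(s(\omega))-w)^+$, the integral $\int_S(y-w)\,dm$ lies between the same bounds. The bounds differ by at most $(s'-s)(\zeta(s')-\zeta(s))$. Sum over partitions whose mesh tends to zero and use $\rho(0)=0$. We obtain
$$
\rho(s)=\int_{\{s(\omega)<s\}}(y-w)\,dm . \tag{6}
$$
Taking $s=x$ proves the second claim.

Fix $z\in I$. Choose $s$ such that $\zeta\le z$ on $[0,s)$ and $\zeta\ge z$ on $(s,x]$. Agents of rank greater than $s$ have $(z-y)^+=0$. Agents of rank less than $s$ have
$$
(z-y)^+=(z-w)^+-(y-w),
$$
because either $y=w$ or $w<y\le z$. By (6),
$$
\int(z-y)^+dm-\Gamma(z)=F(s,z)-\rho(s)\le0 .
$$
If $z=\zeta(s_0)$, we may choose $s=s_0$, and equality holds. ∎

### C. Implementation of Social Optima

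**Theorem 3.** If $\ell$ is standard, the deadline auction is a clearing rule for $K^{\rm pri}$.

*Proof.* By Lemmas 1 and 3, its histogram lies in $K^{\rm pri}$. Bids are essentially bounded, so $X(\tau)=0$ for large $\tau$. Thus (5) is finite and continuous. Set $\mathrm{req}(\theta,w):=(\theta,\theta,w)$.

*(C1).* For every $\nu'\in K^{\rm pri}$, Fubini's theorem and (1) give
$$
\langle p,\nu'\rangle\le\delta c+\int_0^\infty\Gamma\big(\zeta(X(\tau))\big)\,d\tau .
$$
The actual histogram attains this bound, by Lemma 3 and $\delta(c-x)=0$.

*(C2).* If the sender is rejected, then $\theta\le\delta\le p(w)$. Suppose that she is admitted with rank $s$. There is nothing to prove if $y=w$, so let $y=\zeta(s)>w$. For $\tau<\theta$ we have $X(\tau)\ge s$, and hence $\zeta(X(\tau))\ge y$. By (5),
$$
p(w)-p(y)\ge\theta(y-w).
$$
If $\theta$ exceeds the essential suprema of the admission bids and penalties, she is admitted with rank zero and receives $w$.

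*(C3).* Let $\mathcal Q(\theta)$ consist of the functions
$$
q(y)=\delta^*+\int_I(z-y)^+d\lambda(z), \tag{7}
$$
where $0\le\delta^*\le\theta$ and $\lambda$ is a measure on $I$ with $|\lambda|\le\theta$. This set is compact and convex and has the required bounds. If all applicants send requests with this $\theta$, then $\delta\le\theta$ and $p(y)=\delta+\theta(\zeta(x)-y)^+$. Hence $p\in\mathcal Q(\theta)$.

*(C4).* Let $q$ have the form (7), and let $\nu\in K^{\rm pri}$ satisfy $\langle q,\nu\rangle=\sigma(q)$. The image of Lebesgue measure on $[0,c]$ under $\hat\ell$ satisfies (1) with equality everywhere. Therefore
$$
\sigma(q)=\delta^*c+\int\Gamma\,d\lambda .
$$
Since $\nu$ attains this value, $\delta^*(c-|\nu|)=0$. Moreover, by continuity, (1) is an equality for $\nu$ throughout the support of $\lambda$.

Let an agent whose assigned latency is $w$ send
$$
\big(\delta^*,\ \lambda((w,\bar y]),\ w\big).
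$$
All applicants are admitted, and $\delta=\delta^*$. Since $\nu$ satisfies (1), we have $\max_zF(x,z)=0$. By Lemma 3, almost every agent receives her assigned latency.

It remains to identify the price. For $\tau\ge0$, let
$$
z_\tau:=\min\{z\in I:\ \lambda((z,\bar y])\le\tau\}.
$$
An agent's penalty exceeds $\tau$ exactly when $w<z_\tau$. Hence
$$
F(X(\tau),z)=\int_{\{w<z_\tau\}}(z-w)^+d\nu(w)-\Gamma(z).
$$
This function of $z$ is nonpositive. It vanishes at $z_\tau$, because $z_\tau$ either equals $\underline y$ or lies in the support of $\lambda$. On $[z_\tau,\bar y]$ it is an affine function minus $\Gamma$, so it is strictly concave and has no second zero there.

Thus $\zeta(X(\tau))=z_\tau$, and
$$
p(y)=\delta^*+\int_0^\infty(z_\tau-y)^+d\tau=\delta^*+\int_y^{\bar y}\lambda((z,\bar y])\,dz=q(y).\qquad∎
$$

**Corollary 1.** Suppose that every element has a standard latency function, provides priority service, and runs the deadline auction.

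1. A Nash equilibrium exists.
2. Every Nash equilibrium respects all capacities, assigns $\bot$ only to a null set, and has welfare $W^*\ge SW^*$.
3. If $U_i(v_j,y)=v_j-y$ for every group, then $W^*=SW^*$. In this case, the strategies chosen at any equilibrium form a social optimum in the sense of [1].

*Proof.* Existence and optimality follow from Theorems 1 and 3, and $W^*\ge SW^*$ follows from $K_e^{\rm com}\subseteq K_e^{\rm pri}$.

Agents assigned $\bot$ can be moved to their always-feasible strategies with latencies $\bar y_e$. This raises their values and adds nothing to the left side of (1). Hence they form a null set at an optimum.

Finally, the total latency at $e$ is at least $f_e\ell_e(f_e)$. With separable utilities, the equilibrium strategies therefore have welfare at least $W^*$ in the model of [1]. This proves the third claim. ∎

**Example 2.** In Example 1, let group $i$ send $(0,1,w_i)$. Both groups receive their deadlines, and the posted price is $p(y)=2-y$. An agent who buys latency $y$ earns $-2-(y-w_i)^+$, so this profile is an equilibrium. For each agent, latency plus payment equals the marginal cost $\hat\ell(1)=2$.

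## VII. Extensions

### A. Learning Dynamics

Inequality (2) applies to any behavior. We now give one learning process with an explicit rate. Let $L$ be the largest size of a strategy, and let $\Delta:=\max_e|I_e|$. For a horizon $T$, define
$$
B:=\Theta(1+L+L\Delta),\qquad N:=1+T^L\max_i|\mathcal P_i| .
$$

Agents consider $\bot$ and the options whose latencies lie on the grids $\{\underline y_e+k|I_e|/T:1\le k\le T\}$. On day $t$, the agents of each type split among these options in proportion to
$$
\exp\Big(\beta\sum_{t'<t}\big[u_\omega(o)-p^{t'}(o)\big]\Big),\qquad\beta:=\frac1B\sqrt{\frac{8\ln N}{T}} .
$$
Each agent then requests her option. Apart from the constants above, she uses only her own utility and past prices.

**Corollary 2.** Under clearing rules, this process satisfies
$$
W^*-\frac1T\sum_{t=1}^TW^t\ \le\ rB\left(\frac1T+\sqrt{\frac{\ln N}{2T}}\right).
$$

*Proof.* By (C3), the scores $u_\omega(o)-p^t(o)$ lie in an interval of length $B$. For at most $N$ alternatives and any such sequence of scores, exponential weighting with this $\beta$ has average regret at most $B\sqrt{\ln N/(2T)}$ [24, Theorem 2.2].

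Rounding an option's latencies up to the grids does not increase its price, and lowers its value by at most $\Theta L\Delta/T\le B/T$. By Lemma 2, actual payoffs are at least the scores of the requested options. Integrating over labels and types bounds $\int R\,dm$ by the stated quantity. Now apply (2). ∎

The bound does not depend on the valuation distribution and is logarithmic in the number of strategies. Since $W^t\le W^*$ on every day, an average gap of $g$ also implies that the gap exceeds $\varepsilon$ on at most a fraction $g/\varepsilon$ of the days.

### B. Computation

Consider routing instances, in which the strategies of a group are the simple paths from its source to its destinations. Assume that there are finitely many types. Assume also that the marginal costs $\hat\ell_e$ and the functions $U_i(v_j,\cdot)$ are piecewise linear, with all data rational. Let $Y:=\max_e\hat\ell_e(c_e)$.

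**Proposition 3.** For such instances with standard latencies, a priority-feasible allocation of welfare at least $W^*-\varepsilon$ can be computed in time polynomial in the input size and $r\Theta Y/\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, no such algorithm exists for common-latency allocations and $SW^*$, even with affine latencies.

*Proof.* Let $n$ be the number of vertices and $\eta:=\varepsilon/(2r\Theta n)$. For each type, form a graph whose nodes are pairs of a vertex and an accumulated latency in $\eta\mathbb Z\cap[0,n(Y+\eta)]$. Include an arc for each edge $e$ and each latency in $\eta\mathbb Z\cap[\underline y_e,\bar y_e+\eta)$. Flow that ends at a destination earns the corresponding utility.

Maximize total reward subject to flow conservation, the capacities, and (1) at the points of $\eta\mathbb Z\cap I_e$. This is a linear program of polynomial size. Rounding the latencies of an optimal allocation upward shows that its value is at least $W^*-\varepsilon/2$.

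Decompose its solution into walks and delete cycles. Replace each edge latency $y$ by $y':=\min\{y+\eta,\bar y_e\}$. For $z\in I_e$, let $z'$ be the largest multiple of $\eta$ not exceeding $z$. Then $(z-y')^+\le(z'-y)^+$. The integral of the right side is zero if $z'<\underline y_e$, and is otherwise at most $\Gamma_e(z')\le\Gamma_e(z)$. The allocation is therefore feasible, and the further loss is at most $\varepsilon/2$.

For hardness, take a 3-CNF formula with $k$ variables and $M$ clauses. Create an uncapacitated edge with $\ell(x)=x$ for each literal, and let $\epsilon:=1/(64kM)$. All valuations are zero, and there are two kinds of groups.

- Each variable has a group of mass $1$ and utility $v-\epsilon y$, which chooses between its two literals.
- Each clause has a group of mass $1/(4M)$ and utility $v-\epsilon y-(y-1/4)^+$, which chooses among its literals.

Each group has its own source, joined to its literal edges by edges of zero latency. Total latency is always at most $2k$.

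If the formula is satisfiable, send variable groups to false literals and clause groups to true literals. Welfare is then at least $-1/(32M)$.

If it is not satisfiable, consider any flow. Two complementary literals cannot both have load below $1/2$. Hence some clause has load at least $1/2$ on all its literals, and welfare is at most $-1/(16M)$. Accuracy $\varepsilon=1/(64M)$ distinguishes the two cases. ∎

Related hardness results for finitely many players appear in [25].

## VIII. Conclusion

Whether nondiscriminatory local rules can implement the optimum without knowledge of preferences depends on how resources serve their users. It is possible exactly when the attainable latency distributions form a convex set. This gives a negative answer for congestible resources with common latency, and a positive answer for divisible resources and priority service. In the priority case, the deadline auction also restores equilibrium existence under hard capacities and steers learning agents toward the optimum.

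The results rely on a continuum of agents, linear payments, and the ability to deliver an assigned latency. The impossibility results concern fixed deterministic rules, and do not cover an operator who experiments over time. Finite populations, uncertain capacities, and artificial currencies are natural next steps.

## Appendix: Proof of Proposition 1

The rule transports the requested deadlines to a feasible histogram with minimum lateness, and charges the dual potential of this transport problem.

Let $J:=[\underline y,\bar y+1]$. Let $\mathcal Q(\theta)$ consist of the functions on $I$ of the form
$$
p(y)=\int_y^{\bar y+1}\xi(z)\,dz,\qquad 0\le\xi\le\theta .
$$
These are the nonincreasing $\theta$-Lipschitz functions with $0\le p(\bar y)\le\theta$, so $\mathcal Q(\theta)$ is compact and convex. By Fubini's theorem, $\langle p,\nu\rangle=\int_J\xi\,G_\nu\,dz$.

A message $(\theta,w,q)$ consists of a penalty $\theta\ge0$, a deadline $w\in I$, and a proposed curve $q\in\bigcup_{\theta'}\mathcal Q(\theta')$. Set $\mathrm{req}(\theta,w):=(\theta,w,0)$. Let $\nu$ be the histogram of the applicants' deadlines.

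*Case 1: $\nu\in K$.* Every message receives its deadline. Suppose that the applicants have positive mass and almost all propose the same $q$, with $\langle q,\nu\rangle=\sigma(q)$. Then post $q$. Otherwise post zero. In either case, (C1) and (C2) hold.

*Case 2: $\nu\notin K$.* Let $\bar\theta$ be the essential supremum of the penalties. Since $K$ is compact and convex, the minimax theorem gives a saddle point $(\nu',p)$ of $\langle p,\nu-\nu'\rangle$, minimized over $\nu'\in K$ and maximized over $p\in\mathcal Q(\bar\theta)$.

For fixed $\nu'$, the maximum equals $\bar\theta\int_J(G_\nu-G_{\nu'})^+dz$. Replacing $G_{\nu'}$ by $\min\{G_{\nu'},G_\nu\}$ preserves both this value and membership in $K$. We may therefore choose the saddle point with $G_{\nu'}\le G_\nu$. Writing $\xi$ for the function that represents $p$, the saddle-point conditions give
$$
\langle p,\nu'\rangle=\sigma(p),\qquad \xi=\bar\theta\ \text{ a.e. on }\{z\in J:G_{\nu'}(z)<G_\nu(z)\}. \tag{8}
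$$

Post $p$, and order the applicants by increasing deadline. A message with $\theta>\bar\theta$ receives its deadline; only a null set sends such messages. Any other message, with deadline $w$ and rank $s$, receives the smallest $y\in[w,\bar y]$ such that $G_{\nu'}(y)\ge s$. It is rejected if no such $y$ exists.

Such an agent receives a latency of at most $z\in I$ exactly when $w\le z$ and $s\le G_{\nu'}(z)$. Since $G_{\nu'}\le G_\nu$, the second condition implies the first for almost every applicant. The resulting histogram is therefore $\nu'$, and (8) gives (C1).

Next, every message satisfies $s\le G_\nu(w)$. If it receives $y>w$, then $G_{\nu'}<s\le G_\nu$ on $[w,y)$. By (8),
$$
p(w)-p(y)=\bar\theta(y-w)\ge\theta(y-w).
$$
If it is rejected, then $G_{\nu'}<s\le G_\nu$ on $[w,\bar y+1]$, so $p(w)\ge\bar\theta\ge\theta$. This proves (C2).

In both cases, a profile of requests with a common $\theta$ produces a price in $\mathcal Q(\theta)$. This proves (C3).

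For (C4), let each agent send $(0,w,q)$, where $w$ is her assigned latency. If $\nu\ne0$, Case 1 posts $q$ and grants all deadlines. If $\nu=0$, then $\sigma(q)=0$. Since $q$ is continuous, nonnegative, and nonincreasing, the second condition of Definition 1 forces $q=0$, which is the posted price. ∎
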